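# On the Size of Cyclic Proofs in Parameterized Dynamic Logic: A Tight Doubly Exponential Bound for Lock-step Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's parameterized dynamic logic DLp verifies programs by cyclic symbolic execution, so that synchronous programs need not be transformed first. We determine the worst-case cost of this approach for partial correctness of while programs running in lock-step. We use the kernel rules of DLp, whose back-links point to ancestors. Arithmetic is free, as are all transition and termination facts that follow from non-dynamic hypotheses.

We construct $n$ independent "while true" loops of constant size such that every proof that their composition diverges has at least $2^{2^n-1}$ nodes, whatever cuts it uses. Conversely, a valid partial-correctness assertion about a program with $N$ residuals and $E$ guarded transitions has a proof with $O(2^NNE)$ nodes. The shortest proof for our example therefore has $2^{2^n+O(n)}$ nodes, while $O(4^n)$ suffice with unrestricted back-links.

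The method also applies to the cyclic system CLKID$^\omega$. When the inductive definitions may vary, the worst-case cost of cycle normal form for proofs of size $s$ is $2^{\Theta(s)}$, even if the new proof may use cuts and be unrelated to the old one.

## 1 Introduction

Dynamic logic [10] usually reasons about a program by taking its syntax apart. Zhang's logic DLp [18] instead executes the program symbolically and closes loops by back-links. A small kernel of rules then serves every language. One of its main motivations is synchronous programming, where compositional methods first require a possibly expensive transformation of the program.

The conditional completeness theorem of [18] gives no bound on proof size. For $n$ parallel threads one expects an exponential cost, since symbolic execution visits the product of their control graphs. Another exponential may arise because a DLp proof is a tree in which each bud points to an *ancestor*, and unfolding a graph into such a tree can be expensive.

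One might hope that cuts remove this second exponential. With cuts, tree-like propositional proofs polynomially simulate DAG-like ones [12]. In DLp a cut can introduce nested modalities, auxiliary programs and several simultaneous executions, so a proof need not resemble an unfolding at all.

**In this paper**, we show that the second exponential is unavoidable, and we determine it up to a polynomial in the size of the control graph. The lower bound concerns the kernel rules, with side conditions discharged from non-dynamic hypotheses (Section 3.2). It allows arbitrary cuts, and it persists if every valid sequent about sequential programs is added as an axiom. So no strengthening of the completeness theorem for this calculus can promise singly exponential proofs for lock-step programs. On our example, a prior transformation gives a while program with a Hoare proof of linear size.

Trees with back-links to ancestors are known elsewhere as proofs in *cycle normal form* [2]. To our knowledge, no superpolynomial separation between them and general cyclic proofs was known in the presence of cut. Section 7 compares our results with earlier work.

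## 2 An Overview

### 2.1 What Cuts Can Do

Our program has $N=2^n$ residual programs $P^v$, and each can step to every other. None of them ever terminates.

A sequent containing a formula $[P^v]\mathit{false}$ for *every* $v$ can serve as the only companion of a proof of size polynomial in $N$. More generally, one companion can handle all runs that stay inside a given set $S$ of residuals, once it contains a formula for each member of $S$. Using one companion per set gives the upper bound.

### 2.2 What Cuts Cannot Do

For the lower bound, we fix $S$ and choose a periodic run that visits exactly the residuals in $S$. We then pretend that this run produces a result. Every rule remains locally sound, but the conclusion becomes false. Hence the proof has an infinite path of false sequents.

Our program is reversible, so the pretence affects no residual outside $S$. Such residuals therefore cannot occur in the false box formulas on this path. On the other hand, a trace must follow the periodic run. For a suitably nested run, this forces all of $S$ to occur along one branch of the tree. That branch determines $S$, and different sets need different nodes.

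### 2.3 Main Contributions & Content Structure

- Theorem 5.1 gives the doubly exponential lower bound with arbitrary cuts.
- Theorem 5.7 gives a matching upper bound for partial correctness, and a linear one for unrestricted back-links.
- Theorem 6.1 gives the tight exponential cost of cycle normal form in CLKID$^\omega$, over varying inductive definitions.

Section 3 fixes the calculus and Section 4 constructs the programs. Section 5 proves the bounds for DLp, and Section 6 treats CLKID$^\omega$. Sections 7 and 8 discuss related work and open questions. Appendix A contains the deferred proofs.

## 3 Prerequisites: Lock-step Programs & DLp

### 3.1 Programs, Formulas & Labels

A *world* maps program variables to integers. A *configuration* is a pair of a program and a world. While programs have the semantics of [18, Table 1], recalled below. Here $\downarrow$ is the terminal program, and $\downarrow;\beta$ is read as $\beta$.

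- $(x:=e,w)\to(\downarrow,w[x\mapsto w(e)])$.
- If $(\alpha,w)\to(\alpha',w')$, then $(\alpha;\beta,w)\to(\alpha';\beta,w')$.
- A conditional makes the first step of the branch selected by its guard.
- A loop $W$ with body $\alpha$ steps to $(\downarrow,w)$ if its guard fails at $w$. Otherwise it steps to $(\alpha';W,w')$, where $(\alpha,w)\to(\alpha',w')$.

A *lock-step program* has the form $\alpha_1\parallel\dots\parallel\alpha_n$ with $n\ge2$. Its components are while programs or $\downarrow$, and they share no variables. In one step, every component other than $\downarrow$ makes one step. If all components are $\downarrow$, the composition is identified with $\downarrow$.

Our programs are the while programs, the lock-step programs and $\downarrow$. Every non-terminal configuration has exactly one successor, so every configuration has a unique *run*.

The *non-dynamic* formulas are those of first-order integer arithmetic. General formulas are built from them by $\neg$, $\wedge$ and $[\alpha]$. We have $w\models[\alpha]\phi$ if the run of $(\alpha,w)$ is infinite or ends in a world satisfying $\phi$.

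A *label* $\sigma=\{x_1\mapsto t_1,\dots,x_r\mapsto t_r\}$ assigns to program variables arithmetic terms over a separate set of *parameters*. Unlisted variables are assigned the term $0$. A label is *generic* for some variables if it assigns them distinct parameters.

A *label mapping* $\mathfrak m$ gives values to the parameters, and so turns each label into a world. It satisfies $\sigma:\phi$ if $\mathfrak m(\sigma)\models\phi$. A *substitution* $\eta$ replaces parameters by terms in labels. For all $\mathfrak m$ and $\eta$ there is an $\mathfrak m'$ with $\mathfrak m'(\sigma)=\mathfrak m(\eta\sigma)$ for every $\sigma$.

### 3.2 Rules & Cyclic Proofs

A sequent $\Gamma\Rightarrow\Delta$ consists of two finite multisets of labeled formulas. A mapping *fits* it if it satisfies all non-dynamic members of $\Gamma$ and no non-dynamic member of $\Delta$.

The kernel rules [18, Table 2], read from conclusion to premises, are the following.

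- The classical rules: identity axiom, cut, weakening, contraction, and the rules for $\neg$ and $\wedge$. Both premises of a cut keep the context, as in [18, Section 6.1].
- (Ter) closes any valid sequent of non-dynamic formulas.
- (Sub) reduces $\eta\Gamma\Rightarrow\eta\Delta$ to $\Gamma\Rightarrow\Delta$.
- $([\downarrow])$ replaces $\sigma:[\downarrow]\phi$ by $\sigma:\phi$ on either side.
- The *step rules* $([\alpha]R)$ and $([\alpha]L)$ replace $\sigma:[\alpha]\phi$ by $\sigma':[\alpha']\phi$ on the right and left, respectively. They require $(\alpha,\mathfrak m(\sigma))\to(\alpha',\mathfrak m(\sigma'))$ for every $\mathfrak m$ that fits the conclusion.

**Definition 3.1 (Proofs).** A *preproof* is a finite derivation tree. Each leaf is an axiom or a *bud*, which is linked to a proper ancestor with the same sequent, its *companion*. A *path* moves from a node to a child, or from a bud to its companion.

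A *trace* selects a formula in each node of a path. At (Sub) it moves from $\eta\sigma:\phi$ to $\sigma:\phi$. At a rule for a connective or modality it may move from the principal formula to a replacement of that formula. Otherwise it stays unchanged.

A trace *progresses* when it follows the replacement in $([\alpha]R)$. It also progresses when it follows the replacement in $([\alpha]L)$, provided that $(\alpha,\mathfrak m(\sigma))$ terminates for every fitting $\mathfrak m$.

A *proof* is a preproof in which every infinite path has a tail carrying a trace that progresses infinitely often. A *graph proof* is defined in the same way, except that any inner node with the same sequent may be a companion. The *size* of either is its number of nodes.

We have fixed two points in the reading of [18].

First, $([\alpha]R)$ is stated there with one premise for each derivable successor. We require a successor to be present, since otherwise an undecided loop guard would close a branch. Any further premises can be discarded, which only shortens a proof.

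Second, side conditions cost nothing, but they use only non-dynamic hypotheses. A guard that follows from dynamic hypotheses can still be obtained by a cut. Some restriction is needed for size to be meaningful. For a divergent $\beta$, the termination condition $\sigma:\neg\phi\Rightarrow\sigma\Downarrow\beta$ is valid exactly when $\sigma:\phi$ is, so it could hide a whole proof.

## 4 A Family of Hard Programs

**Definition 4.1 (Threads).** Over two variables $x$ and $q$, let

$$
\begin{aligned}
H&=\textit{while } (x\ge 2q\ \vee\ 3\mid x)\textit{ do } x:=3(x-2q)+2\textit{ end},\\
T^0&=\textit{while true do if } x<q\textit{ then } x:=3x\textit{ else } (x:=3(x-q)+1;\,H)\textit{ end end},\\
T^1&=H;T^0.
\end{aligned}
$$

Let $T_i^b$ be the copy of $T^b$ over variables $x_i,q_i$. For $n\ge2$ and $v\in\{0,1\}^n$, put
$$P^v=T_1^{v_1}\parallel\dots\parallel T_n^{v_n}.$$
With $\sigma$ generic for these $2n$ variables, define the sequent
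$$\mathit{Div}_n=\big(\cdot\Rightarrow\sigma:[P^{0\cdots0}]\mathit{false}\big).$$

A thread has exactly the following transitions. The last column attaches a ternary digit to three of them.

| Transition | Guard | New value of $x$ | Digit |
|---|---|---|---|
| $T^0\to T^0$ | $x<q$ | $3x$ | 0 |
| $T^0\to T^1$ | $x\ge q$ | $3(x-q)+1$ | 1 |
| $T^1\to T^1$ | $x\ge2q$ or $3\mid x$ | $3(x-2q)+2$ | 2 |
| $T^1\to T^0$ | $x<2q$ and $3\nmid x$ | $x$ | none |

Thus a run from any $P^v$ stays among these programs forever, and $\mathit{Div}_n$ is valid. Storing each control bit in a variable turns $P^{0\cdots0}$ into a single "while true" loop of size $O(n)$. Hoare logic proves its divergence in $O(n)$ steps, with invariant $\mathit{true}$.

**Example 4.2.** For $q=9$, a thread has the following periodic run, in which we display the value of $x$:
$$(T^0,5)\to(T^0,15)\to(T^1,19)\to(T^1,5)\to(T^0,5).$$
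In ternary, $x$ rotates through $012$, $120$ and $201$.

**Lemma 4.3.**

1. The successor function is injective on the configurations of the form $(P^v,w)$.
2. For every nonempty word $a_0\dots a_{L-1}$ over the alphabet $\{0,1\}^n$, there is a periodic run $(P^{a_0},w_0)\to\dots\to(P^{a_{L-1}},w_{L-1})\to(P^{a_0},w_0)$.

The proof is in Appendix A.

## 5 Analysis of Proof Size in DLp

### 5.1 A Lower Bound with Arbitrary Cuts

**Theorem 5.1.** For $n\ge2$, every proof of $\mathit{Div}_n$ in the calculus of Section 3.2 has at least $2^{2^n-1}$ nodes.

**Main Idea.** We associate a set of residuals with each node, and show that every set containing the initial residual occurs. This takes one combinatorial lemma and one semantic lemma. Both are proved in Appendix A.

**Paths & Nested Words.** Consider a finite tree with back-links to ancestors, in which each node $\nu$ carries a subset $R(\nu)$ of a finite alphabet $V$. Let $A(\nu)$ be the union of the sets carried by $\nu$ and its ancestors.

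A finite path $\nu_1\dots\nu_r$ *reads* a word if there are letters $v_i\in R(\nu_i)$ such that $v_1\dots v_r$ arises from the word by replacing each letter with one or more copies. Every nonempty factor (contiguous subword) of the word is then read by a subpath.

**Definition 5.2 (Nested Words).** Let $\mathcal B$ be a family of nonempty subsets of $V$ that is closed under union. Words $(\mathbf a_S)_{S\in\mathcal B}$ are *nested* if each $\mathbf a_S$ is a nonempty word over $S$, and $\mathbf a_{S'}$ is a factor of $\mathbf a_S$ whenever $S'\subseteq S$.

**Lemma 5.3.** Fix nested words and $S\in\mathcal B$. Suppose that a path from the root has $R(\nu)\subseteq S$ at all its nodes, and that one of its subpaths reads $\mathbf a_S$. Then for some node $\nu$, the set $A(\nu)$ is contained in $S$ and meets every $B\in\mathcal B$ with $B\subseteq S$.

**An Altered Semantics.** Now let $V=\{0,1\}^n$. For a node $\nu$ of a proof, let $R(\nu)$ consist of those $v$ for which some member of its right side has the form $\sigma:[P^v]\phi$.

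**Definition 5.4 (Outcomes).** Fix a nonempty word $\mathbf a$ over $V$ and a periodic run $(P^{a_t},w_t)$ for it. Let $O$ consist of all configurations $(P^{a_t},w)$ in which $w$ agrees with $w_t$ on the variables $x_i,q_i$.

If the run of a configuration terminates, its *outcome* is the final world. If the run meets $O$, its outcome is the all-zero world. Otherwise it has no outcome.

Define $\Vdash$ like $\models$, except that $w\Vdash[\alpha]\phi$ holds if $(\alpha,w)$ has no outcome or has an outcome $w'\Vdash\phi$. A mapping *refutes* a sequent if, under $\Vdash$, it makes all left formulas true and all right formulas false.

**Lemma 5.5.** Suppose that some mapping refutes the conclusion of a proof. Then there is a path from the root such that

1. every set $R(\nu)$ on it contains only letters of $\mathbf a$, and
2. one of its subpaths reads $\mathbf a$.

*Proof of Theorem 5.1.* Let $\mathcal B$ consist of all nonempty subsets of $V$. Put $\mathbf a_{\{v\}}=v$. For larger $S$, let $\mathbf a_S$ concatenate the words $\mathbf a_{S\setminus\{v\}}$ for $v\in S$. These words are nested, and the letters of $\mathbf a_S$ are exactly the members of $S$.

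Fix a proof of $\mathit{Div}_n$ and a set $S$ containing $0\cdots0$. Apply Definition 5.4 to $\mathbf a_S$. Then $O$ contains a configuration with program $P^{0\cdots0}$. Since the root label is generic, some mapping refutes $\mathit{Div}_n$.

Lemmas 5.5 and 5.3 give a node $\nu$ for which $A(\nu)\subseteq S$ meets every singleton contained in $S$. Hence $A(\nu)=S$. The function $A$ depends only on the proof, and there are $2^{2^n-1}$ choices of $S$. ∎

The bound survives several extensions of the calculus. Two come from [18, Section 6.2]. The rule $(\sigma[;])$ replaces $[\alpha;\beta]\phi$ by $[\alpha][\beta]\phi$ on the right. The rule $(\sigma[\mathit{Gen}])$ reduces $\sigma:[\alpha]\phi\Rightarrow\sigma:[\alpha]\psi$ to $\sigma:\phi\Rightarrow\sigma:\psi$.

**Proposition 5.6.** Theorem 5.1 still holds if all of the following are allowed:

1. every valid sequent without lock-step programs, as an axiom;
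2. $(\sigma[;])$, with traces passing through its context;
3. $(\sigma[\mathit{Gen}])$, with $\sigma$ generic for the variables of the rule and no trace passing through it;
4. reuse of previously proved sequents as axioms, with each of their proofs counted only once.

The proof is in Appendix A.

### 5.2 A Matching Upper Bound

The rules of Section 3.1 describe the step of each program $v\ne\downarrow$ by finitely many *clauses* $(g,\bar e,u)$. Such a clause says that, under the guard $g$, the variables $\bar x$ become $\bar e$ and the program becomes $u$. The guards are exclusive and exhaustive. We discard the unsatisfiable ones.

The *residuals* of $\alpha$ are the non-terminal programs reachable from it through clauses, including $\alpha$ itself.

**Theorem 5.7.** Let $\alpha\ne\downarrow$ have $N$ residuals with $E$ clauses in total. Let $\phi,\psi$ be non-dynamic, and let $\sigma=\{\bar x\mapsto\bar y\}$ be generic for the variables $\bar x$ of $\alpha,\phi,\psi$. If $\sigma:\phi\Rightarrow\sigma:[\alpha]\psi$ is valid, then it has

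1. a graph proof with $O(E)$ nodes;
2. a proof with $O(2^NNE)$ nodes.

**Main Idea.** Part 1 is Floyd's method [7]. For part 2 we use one companion for each set of residuals seen so far, and one outer companion to which we return when that set grows. A companion forgets which residual was reached last, so some paths of the proof follow no execution. Auxiliary countdown formulas provide progress on those paths.

*Proof.* Let $V$ be the set of residuals. By the usual arithmetization of runs [4, 10], each $[v]\psi$ is equivalent to a non-dynamic formula $I_v(\bar x)$. Thus $\phi$ implies $I_\alpha$. For a clause $(g,\bar e,u)$ of $v$, the formula $I_v\wedge g$ implies $I_u(\bar e)$, where $I_\downarrow=\psi$.

An arithmetic condition on parameters can be written as one labeled non-dynamic formula, and we identify the two. We use two derived operations. Both preserve the traces of existing right formulas.

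- *Split.* If $\theta$ implies $\theta_1\vee\dots\vee\theta_r$, reduce $\theta\Rightarrow\Delta$ to the sequents $\theta_j\Rightarrow\Delta$. For $r\le2$ this takes cuts, weakenings and (Ter). Iteration gives $O(r|\Delta|)$ nodes in general.
- *Add.* Add a formula to the right side by a cut, provided that the other premise has a proof without buds.

**Part 1.** For each $v$, take the sequent $I_v(\bar y)\Rightarrow\sigma:[v]\psi$. Split it by the guards of $v$. For the clause $(g,\bar e,u)$, apply $([\alpha]R)$ and replace the left side by $I_u(\bar e(\bar y))$. If $u=\downarrow$, close by $([\downarrow])$ and (Ter). Otherwise (Sub) gives the sequent for $u$.

The root reduces by Split to the sequent for $\alpha$. Expand the sequent of each residual once, and link its other occurrences to that one. This takes $O(E)$ nodes. On every infinite path, the only dynamic formula progresses infinitely often.

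**Part 2: the companions.** Take fresh program variables $f,k$. Take distinct parameters $z$ and $\bar y_v,f_v,c_v$ for $v\in V$. Define

$$
\begin{aligned}
\sigma_v&=\{\bar x\mapsto\bar y_v,\ f\mapsto f_v\},\\
X_v&=\sigma_v:[v]\psi,\qquad Y_v=\sigma_v:(f=0\wedge[v]\psi),\\
K(t)&=\{k\mapsto t\}:[\textit{while }k>0\textit{ do }k:=k-1\textit{ end}]\mathit{false}.
\end{aligned}
$$

If the left side implies $t>0$, then $([\alpha]R)$ replaces $K(t)$ by $K(t-1)$ with progress. We call this a *tick*.

An instance of $X_v$ on the right can be replaced by the corresponding instance of $Y_v$. To do so, Add the latter, closing the other premise by $(\wedge L)$ and the identity axiom, and then weaken.

For nonempty $S\subseteq V$, let

$$
\theta_S=\bigwedge_{v\in S}\big(f_v=0\wedge I_v(\bar y_v)\big)\ \wedge\ \Big(\bigvee_{v\in S}c_v>0\Big)\ \wedge\ z\ge N-|S|.
$$

Let $\mathcal K$ consist of $K(z)$ and all $K(c_v)$ for $v\in V$. The companions are

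$$
\begin{aligned}
C_*&:\quad \textstyle\bigvee_S\theta_S\ \Rightarrow\ \{Y_v\}_{v\in V},\ \mathcal K,\\
C_S&:\quad \theta_S\ \Rightarrow\ \{X_v\}_{v\in S},\ \{Y_v\}_{v\notin S},\ \mathcal K.
\end{aligned}
$$

**From the root to $C_*$.** Let $\eta$ send every $\bar y_v$ to $\bar y$, $f_\alpha$ to $0$, the other $f_v$ to $1$, and $z$ and every $c_v$ to $N$. The right side of the root is $\eta X_\alpha$. Replace it by $\eta Y_\alpha$.

Add each remaining $\eta Y_v$. The other premise closes because its conjunct $f=0$ evaluates to $1=0$. Add $K(N)$, closing the other premise by $N+1$ left steps, $([\downarrow])$, weakenings and (Ter). Contraction then gives $N+1$ copies of $K(N)$.

The left side implies $\eta\theta_{\{\alpha\}}$. Split and (Sub) now yield $C_*$.

**From $C_*$ to $C_S$.** Split the disjunction. In the case $\theta_S$, apply $(\wedge R)$ to $Y_v$ for each $v\in S$. The premises for $f=0$ close by weakenings and (Ter), and $C_S$ remains.

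**From $C_S$ to the buds.** Split into one case for each $v\in S$ and each clause $(g,\bar e,u)$ of $v$, with left side
$$\theta_S\wedge c_v>0\wedge g(\bar y_v).$$
Duplicate $X_v$ and apply $([\alpha]R)$ to one copy. This gives
$$X'=\{\bar x\mapsto\bar e(\bar y_v),\ f\mapsto f_v\}:[u]\psi.$$
There are three cases.

(a) $u=\downarrow$. Close by $([\downarrow])$, weakenings and (Ter).

(b) $u\in S$. Let $\eta$ be the simultaneous substitution
$$\bar y_u\mapsto\bar e(\bar y_v),\quad f_u\mapsto f_v,\quad c_u\mapsto c_v,\quad c_r\mapsto c_v-1\ \ (r\ne u).$$
Then $X'=\eta X_u$. Weaken away the old $X_u$ and all $K(c_r)$ with $r\ne v$. Make $N$ copies of $K(c_v)$ and tick all but one. The left side implies $\eta\theta_S$. Split and (Sub) give a bud for $C_S$.

(c) $u\in V\setminus S$. Let $\eta$ be
$$\bar y_u\mapsto\bar e(\bar y_v),\quad f_u\mapsto f_v,\quad z\mapsto z-1.$$
Since $|S|<N$, the left side implies $z>0$, so we can tick $K(z)$. Weaken away the old $Y_u$. Replace $X'$ by $\eta Y_u$, and $X_r$ by $Y_r$ for each $r\in S$. The left side implies $\eta\theta_{S\cup\{u\}}$. Split and (Sub) give a bud for $C_*$.

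Every back-link points to an ancestor. Every sequent has $O(N)$ formulas, and each clause costs $O(N)$ nodes for each $S$. The remaining parts cost $O(2^NN^2)$. Since $E\ge N$, the total is $O(2^NNE)$.

**The trace condition.** Every infinite path carries a trace through $K(z)$, which progresses at each use of (c). We may therefore assume that (c) is used finitely often. The path then eventually repeats (b) at one companion $C_S$, with successive pairs $(v_j,u_j)$.

In round $j$ there is a trace from $K(c_{v_j})$ to every $K(c_r)$, and it progresses if $r\ne u_j$. So if $v_{j+1}\ne u_j$ infinitely often, the trace through $K(c_{v_1}),K(c_{v_2}),\dots$ progresses infinitely often.

Otherwise $v_{j+1}=u_j$ for all large $j$. The trace from $X_{v_j}$ through $X'$ to $X_{u_j}=X_{v_{j+1}}$ then progresses in every such round. ∎

For $P^{0\cdots0}$ we have $N=2^n$ and $E=4^n$. Taking $\phi=\mathit{true}$ and $\psi=\mathit{false}$, and removing $\phi$ by one cut, gives the following.

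**Corollary 5.8.** The shortest proof of $\mathit{Div}_n$ has between $2^{2^n-1}$ and $O(8^n2^{2^n})$ nodes. There is a graph proof with $O(4^n)$ nodes.

## 6 Case Study: Cycle Normal Form in CLKID$^\omega$

The separation does not depend on arithmetic oracles or on our treatment of side conditions. It also holds for the system CLKID$^\omega$ of Brotherston and Simpson [3].

That system extends the first-order sequent calculus with equality, substitution and cut by rules for inductive predicates. Each production gives a right rule. A left *case rule* has one premise for each production of the predicate.

Traces follow inductive atoms on the left, through substitutions and equality rewriting. They progress when a case rule replaces the traced atom by an inductive atom from the body of a production. Companions need not be ancestors. If they all are, the proof is in *cycle normal form*. The related system LKID uses explicit induction in place of cycles.

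**Theorem 6.1.**

1. A sequent with a CLKID$^\omega$ proof of $s$ nodes has one in cycle normal form with at most $2^s$ nodes.
2. For infinitely many $N$ there are $O(N)$ productions and a sequent with the following properties. It has cut-free proofs with $O(N)$ nodes in both CLKID$^\omega$ and LKID. Every proof of it in cycle normal form over these productions, with arbitrary cuts, has $2^{\Omega(N)}$ nodes.

Part 1 is a routine count, included to show that part 2 is tight.

*Proof.* For part 1, merge each bud with its companion. The resulting graph has $s-1$ edges. Unfold it from the root, stopping at the first repeated vertex and linking to its earlier occurrence. Infinite paths and their traces are preserved. A node of the new tree is a walk that leaves each vertex at most once, so it is determined by its set of edges.

For part 2 we use the existence of expanders [11]. There are constants $d\ge3$ and $0<h\le1$, and arbitrarily large $d$-regular graphs, in which every set $X$ of at most half the vertices has at least $h|X|$ outgoing edges. Let $G$ be such a graph, with vertex set $V$ of size $N$. Put $k=\lfloor hN/(9d)\rfloor$.

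**Large components.** Deleting a set $D$ of at most $2k$ vertices leaves a component with more than $N/2$ vertices. Otherwise some union $X$ of components would satisfy $N/4\le|X|\le N/2$. All edges leaving $X$ end in $D$, so $hN/4\le d|D|\le2hN/9$, which is false.

**The sequent.** Add a vertex $o$ adjacent to all of $V$. Take a function symbol $\mathit{next}$ and an ordinary predicate $Z$. For each $v\in V\cup\{o\}$, take an ordinary predicate $F_v$ and an inductive predicate $Q_v$. The productions are

$$
\frac{Z(x)}{Q_v(x)},\qquad\qquad \frac{F_v(x)\quad Q_u(\mathit{next}(x))}{Q_v(x)}\quad(u\text{ adjacent to }v).
$$

The sequent is $Q_o(x)\Rightarrow\exists y\,Z(y)$.

Apply the case rule once to each $Q_v(x)\Rightarrow\exists y\,Z(y)$. The base case is immediate. Every other case becomes the sequent of a neighbour after weakening and substitution. This gives a cyclic proof with $O(N)$ nodes. In LKID, one mutual induction with all hypotheses equal to $\exists y\,Z(y)$ also takes $O(N)$ nodes.

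**The lower bound.** Fix a proof in cycle normal form. Let $R(\nu)$ consist of those $v\in V$ for which an atom $Q_v(t)$ belongs to the left side of $\nu$.

Let $\mathcal B$ consist of the connected subsets of $V$ with more than $N/2$ vertices. Any two of them intersect, so $\mathcal B$ is closed under union. By induction on $|S|$, choose a walk $\mathbf a_S$ inside each $S\in\mathcal B$ that contains the walks already chosen for its subsets. These words are nested.

Fix $S\in\mathcal B$, and write $o\,\mathbf a_S=a_0\dots a_{L-1}$. On the domain $\mathbb Z/L$, interpret $\mathit{next}$ as successor, $Z$ as empty, and both $F_v$ and $Q_v$ as $\{j:a_j=v\}$. Interpret any other ordinary symbols arbitrarily.

This interpretation is closed under the productions. Moreover, every true $Q_v(j)$ is justified by the production with $u=a_{j+1}$. It is thus a fixed point, though not the least one, and every rule is locally sound in it.

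The root is false at $x=0$. We obtain an infinite path of false sequents, changing the valuation only at substitutions and on fresh variables. Left formulas on this path are true, so $R(\nu)\subseteq S$ throughout.

Take an infinitely progressing trace on this path. The value of its argument increases by one modulo $L$ at each progress point, and is otherwise unchanged. When that value is $j$, the predicate is $Q_{a_j}$. Hence a subpath reads $\mathbf a_S$, and Lemma 5.3 applies.

Now let $D\subseteq V$ have size $k$, and take $S$ to be the large component of $G-D$. Lemma 5.3 gives a set $A(\nu)$ that is disjoint from $D$ and meets every member of $\mathcal B$ inside $S$. We have $|A(\nu)|>k$, since otherwise the large component of $G-D-A(\nu)$ would be such a member.

A uniformly random $k$-set avoids a fixed set of more than $k$ vertices with probability at most $(1-k/N)^k\le e^{-k^2/N}$. Every $k$-set avoids some $A(\nu)$ of that size. The proof therefore has at least $e^{k^2/N}=2^{\Omega(N)}$ nodes. ∎

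## 7 Related Work

**Parameterized Dynamic Logic.** The calculus is due to Zhang [18], who studies soundness and completeness but not proof size. Back-links to ancestors are also used in Zhang's later labelled process logic [19]. Our upper bound builds on the invariants of Floyd [7] and the expressiveness argument of Cook [4].

**Cycle Normalization.** Brotherston [2] showed that cyclic proofs can be unfolded into cycle normal form. Recent work states a bound of $s^{2^{s/2}}$ for this step [17, Theorem 37], or lists it as a source of super-exponential growth [14]. These bounds concern unfolding a given proof. Our lower bounds apply to every proof of the sequent.

Cut cannot be eliminated from CLKID$^\omega$ [15], so a cut-free analysis would not suffice. Following a path of false sequents is the standard soundness argument [3]. Berardi and Tatsuta [1] used a nonstandard model to show that cyclic proofs prove more than LKID. Theorem 6.1 shows that LKID can nevertheless be exponentially more concise than cycle normal form.

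**Regular Expressions & Graph Searching.** Lemma 5.3 adapts the nested-word method from the study of star height and cycle rank, which goes back to Eggan [5]. Lower bounds for regular expressions were obtained from complete graphs by Ehrenfeucht and Zeiger [6], and from expanders by Gruber and Holzer [9]. Gelade [8] proved doubly exponential bounds for eliminating interleaving and intersection. The large connected sets of Section 6 form a bramble in the sense of [16].

Those bounds do not transfer directly, because a cut can put many residuals into one sequent. The altered semantics and the reversible threads are what control this possibility.

**Size-Change Termination.** Giving infeasible paths a descent of their own is an idea from the PSPACE-hardness proof of Lee, Jones and Ben-Amram [13]. The countdown formulas in Theorem 5.7 use it to merge companions.

## 8 Conclusion & Future Work

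For partial correctness of lock-step programs, the worst-case proof size in the calculus of Section 3.2 is $2^N$, up to a polynomial in the size of the control graph. Since $N$ can be exponential in the program size, proofs can be doubly exponential, even with arbitrary cuts. Allowing back-links to non-ancestors removes one exponential without adding any rule.

The lower bound has limits. It uses programs that diverge from every world, and it does not cover arbitrary lifted rules. For instance, a rule stating that a composition diverges when one component does would prove $\mathit{Div}_n$ quickly. Such language-specific rules are, however, what the kernel was designed to avoid.

Theorem 6.1 uses a growing number of inductive predicates. We leave open the cost of cycle normal form with cuts over a fixed set of productions.

## References

[1] S. Berardi and M. Tatsuta. Classical system of Martin-Löf's inductive definitions is not equivalent to cyclic proofs. *Logical Methods in Computer Science* 15(3), 2019.

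[2] J. Brotherston. *Sequent Calculus Proof Systems for Inductive Definitions*. PhD thesis, University of Edinburgh, 2006.

[3] J. Brotherston and A. Simpson. Sequent calculi for induction and infinite descent. *Journal of Logic and Computation* 21(6), 2011.

[4] S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM Journal on Computing* 7(1), 1978.

[5] L. C. Eggan. Transition graphs and the star-height of regular events. *Michigan Mathematical Journal* 10, 1963.

[6] A. Ehrenfeucht and P. Zeiger. Complexity measures for regular expressions. *Journal of Computer and System Sciences* 12, 1976.

[7] R. W. Floyd. Assigning meanings to programs. *Proceedings of Symposia in Applied Mathematics* 19, 1967.

[8] W. Gelade. Succinctness of regular expressions with interleaving, intersection and counting. *Theoretical Computer Science* 411, 2010.

[9] H. Gruber and M. Holzer. Finite automata, digraph connectivity, and regular expression size. *ICALP*, 2008.

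[10] D. Harel, D. Kozen and J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.

[11] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS* 43(4), 2006.

[12] J. Krajíček. *Bounded Arithmetic, Propositional Logic, and Complexity Theory*. Cambridge University Press, 1995.

[13] C. S. Lee, N. D. Jones and A. M. Ben-Amram. The size-change principle for program termination. *POPL*, 2001.

[14] G. E. Leigh and D. Wehr. Unravelling cyclic first-order arithmetic. arXiv:2507.20865, 2025.

[15] Y. Oda, J. Brotherston and M. Tatsuta. The failure of cut-elimination in cyclic proof for first-order logic with inductive definitions. arXiv:2106.11798.

[16] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B* 58, 1993.

[17] R. Van den Eede. An infinitary and a cyclic sequent calculus for non-monotone inductive definitions. arXiv:2609.26337, 2026.

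[18] Y. Zhang. On a parameterized theory of dynamic logic for operationally-based programs. arXiv:2602.09307, 2026.

[19] Y. Zhang. Labelled process logic. arXiv:2606.10961, 2026.

## A Other Propositions and Proofs

**Proof of Lemma 4.3.** The threads have disjoint variables, so it suffices to treat one thread.

(1) The value of $q$ never changes. A step into $T^0$ comes from $T^0$ exactly when the new $x$ is divisible by 3. A step into $T^1$ comes from $T^0$ exactly when the new $x$ is $1$ modulo 3. The successor thus determines the row of the table, and each row updates $x$ injectively.

(2) Let $(b_t)$ be a bit sequence with period $L$. Give step $t$ the digit of the row $T^{b_t}\to T^{b_{t+1}}$, if that row has one. Two consecutive steps cannot both lack a digit, so a period contains $\ell\ge1$ digits.

Put $q=3^{\ell-1}$. Let $\xi_t$ be the number whose ternary digits, most significant first, are those of steps $t,\dots,t+L-1$. The sequence $(\xi_t)$ has period $L$. We check that $(T^{b_t},\xi_t)\to(T^{b_{t+1}},\xi_{t+1})$.

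If step $t$ has digit $j$, then $jq\le\xi_t<(j+1)q$, so the required guard holds. Step $t+L$ has the same digit, and hence $\xi_{t+1}=3(\xi_t-jq)+j$.

If step $t$ has no digit, then $b_t=1$, $b_{t+1}=0$ and $\xi_{t+1}=\xi_t$. The leading digit of $\xi_t$ belongs to a step out of $T^0$, so $\xi_t<2q$. Its last digit belongs to a step into $T^1$, so $3\nmid\xi_t$. The guard of the fourth row therefore holds. ∎

**Proof of Lemma 5.3.** Here we count a node among its own ancestors.

Every finite path contains a node that is an ancestor of all its nodes. This follows by induction on the length. Moving to a child preserves such a node. After a back-link, that node and the new one are both ancestors of the bud, and we take the one nearer the root.

We show by induction on $|S|$ that any path reading $\mathbf a_S$ contains a node $\nu$ for which $A(\nu)$ meets every member of $\mathcal B$ inside $S$.

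Let $\mu$ be a node of the path that is an ancestor of all its nodes. If $A(\mu)$ meets all these members, we are done. Otherwise let $S'$ be the union of the members of $\mathcal B$ inside $S\setminus A(\mu)$. Then $S'\in\mathcal B$. Also $S'\ne S$, because $R(\mu)$ contains a letter of $\mathbf a_S$.

A subpath reads $\mathbf a_{S'}$. By induction it contains a node $\nu$ for which $A(\nu)$ meets every member inside $S'$. Every other member inside $S$ meets $A(\mu)$, and $A(\mu)\subseteq A(\nu)$. This completes the induction.

Finally, a path from the root has visited all ancestors of each node it reaches. The hypothesis of the lemma thus gives $A(\nu)\subseteq S$. ∎

**Proof of Lemma 5.5.** Non-dynamic formulas keep their meaning under $\Vdash$. So a mapping that refutes a sequent also fits it, and no axiom is refuted.

The outcome of $(\downarrow,w)$ is $w$. A configuration and its successor have the same outcome, or both have none. Consequently, a mapping that refutes the conclusion of $([\downarrow])$ or of a step rule refutes its premise. A mapping that refutes the conclusion of a classical rule refutes one of its premises. At (Sub), we pass to a mapping $\mathfrak m'$ with $\mathfrak m'(\sigma)=\mathfrak m(\eta\sigma)$.

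We obtain an infinite path $\nu_0\nu_1\dots$ from the root, with mappings $\mathfrak m_i$ refuting $\nu_i$. The mapping changes only at (Sub).

(1) Suppose that $\sigma:[P^v]\phi$ lies on the right of $\nu_i$. It is false, so $(P^v,\mathfrak m_i(\sigma))$ has an outcome. Its run is infinite and must therefore meet $O$.

Every member of $O$ has a predecessor in $O$. By Lemma 4.3(1), it has no other predecessor of the form $(P^u,w)$. Going backwards along the run shows that $(P^v,\mathfrak m_i(\sigma))\in O$. Thus $v$ is a letter of $\mathbf a$.

(2) Take an infinitely progressing trace $(\tau_i)$ on a tail of the path. Count the connectives and modalities of $\tau_i$, ignoring those inside programs. This number never increases. It decreases whenever the trace follows a replacement for $\neg$, $\wedge$ or $[\downarrow]$.

After discarding a prefix, we can therefore write $\tau_i=\sigma_i:[\alpha_i]\chi$ with $\chi$ fixed. Put $\gamma_i=(\alpha_i,\mathfrak m_i(\sigma_i))$. When the trace follows the replacement in a step rule, $\gamma_{i+1}$ is the successor of $\gamma_i$. In every other case, including (Sub), $\gamma_{i+1}=\gamma_i$. The first case occurs infinitely often, so the $\gamma_i$ follow an infinite run.

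None of these steps is a progressing instance of $([\alpha]L)$. Indeed, $\mathfrak m_i$ fits $\nu_i$, so the termination condition would make $\gamma_i$ terminate. The trace therefore progresses by $([\alpha]R)$, and at such a step $\tau_i$ is false.

It follows that the $\gamma_i$ have a common outcome, which falsifies $\chi$. Thus every $\tau_i$ is false and lies on the right of $\nu_i$.

An infinite run with an outcome meets $O$. From then on, its programs go through $P^{a_0},\dots,P^{a_{L-1}}$ cyclically. Whenever $\alpha_i=P^v$ we have $v\in R(\nu_i)$. Hence a subpath reads $\mathbf a$. ∎

**Proof of Proposition 5.6.** We check that the proof of Lemma 5.5 still applies.

The run of a while program never meets $O$. Formulas without lock-step programs therefore keep their meaning, and no axiom in item 1 is refuted. For the same reason, $[\alpha;\beta]\phi$ and $[\alpha][\beta]\phi$ agree under $\Vdash$ at every world. So the rule in item 2 preserves refutation with the same mapping.

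For item 3, a refuting mapping for the conclusion gives an outcome $w$ with $w\Vdash\phi$ and $w\not\Vdash\psi$. Whether a run meets $O$ depends only on the variables of its program. By induction on formulas, truth under $\Vdash$ then depends only on the variables occurring in the formula. Genericity gives a mapping whose value at $\sigma$ agrees with $w$ on the variables of $\phi$ and $\psi$. This mapping refutes the premise. No trace crosses the rule, so the analysis of the trace is unchanged.

For item 4, order the proofs so that each uses only earlier conclusions, and compute $A(\nu)$ within each tree. For each $S$, consider the first proof whose conclusion is refuted by some mapping. None of its axioms is refuted, so it contains a node with $A(\nu)=S$. Different sets again give different nodes. ∎
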